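# High moments of permanents of random unitary matrices: the threshold in the Hunter-Jones conjecture, and state designs from boson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sending one photon into each port of an $n$-mode interferometer $U$ prepares a state in a space of dimension $D=\binom{2n-1}{n}$. For Haar random $U$, Nezami proved that $\mathbb E|\operatorname{Perm}U|^{2t}\ge\binom{D+t-1}{t}^{-1}$, and recorded the conjecture of Hunter-Jones that this is nearly an equality. We determine the orders $t=t(n)$ for which this is so as $n\to\infty$. **(1)** The ratio of the two sides tends to $1$ if and only if $t=o(n)$. If $t/n\to\alpha$, with $\alpha$ below a small absolute constant, the ratio tends to $e^{\alpha^2/8}$. **(2)** For $t\ge2$, the trace distance between $t$ copies of the random output state and $t$ copies of a Haar random state is of order $\min(1,t/n)$. Thus linear optics with $n$ photons in $n$ modes generates approximate state designs of every order $o(n)$. **(3)** For the same small values of $\alpha$, this distance tends to $\operatorname{erf}(\alpha/8)$. At $t=n+1$ it is exponentially close to $1$.

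## 1 Introduction

Permanents of unitary matrices are the amplitudes of boson sampling [2]. Nezami [1] studied their moments with representation theory. For a Haar random $U\in U(n)$, put

$$D=\binom{2n-1}{n},\qquad D_t=\binom{D+t-1}{t},\qquad R_t=D_t\,\mathbb E|\operatorname{Perm}U|^{2t}.$$

He proved that $R_t\ge1$, and stated the following conjecture without specifying a range for $t$.

**Conjecture 1.1 (Hunter-Jones, see [1]).** $R_t\approx1$.

For $t=o(\sqrt D)$ this says that $\mathbb E|\operatorname{Perm}U|^{2t}\approx t!/D^t$. The evidence in [1] consists of exact formulas for $t\le2$ and two exact values for $t=3$. Kolarovszki, Kaposi, Zimborás and Oszmaniec [3] proved the case $t=2$, and related second moments are computed in [4]. Rivin [5] observed the corresponding Gaussian law numerically. For the different ensemble of i.i.d. Gaussian matrices, moments of fixed order are evaluated by a saddle point method in [6], and anti-concentration is proved in [7].

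We let the order of the moment grow linearly with $n$. Our results are of two kinds:

- **Moments.** We find the exact range of orders in which Conjecture 1.1 holds, and the way in which it starts to fail.
- **Random states.** We find how many copies of a boson sampling state look like copies of a Haar random state.

### 1.1 The threshold for the moments

**Theorem 1.2.** There is an absolute constant $c_0>0$ such that, as $n\to\infty$ and uniformly over integers $2\le t\le c_0n$,

$$R_t-1=(1+o(1))\left(\exp\frac{t(t-1)}{8n^2}-1\right).$$

For an arbitrary sequence of positive integers $t=t(n)$, we have $R_t\to1$ if and only if $t=o(n)$.

The constant $c_0$ is small, and we do not compute it.

### 1.2 State designs from linear optics

Let $V=\operatorname{Sym}^n(\mathbb C^n)$ be the space of $n$ photons in $n$ modes, so that $\dim V=D$. Let $\psi=|1,\dots,1\rangle$, and define

$$\rho_t=\mathbb E\,(|U\psi\rangle\langle U\psi|)^{\otimes t},\qquad \Delta_t=\tfrac12\|\rho_t-\rho_t^{\rm Haar}\|_{\rm tr}.$$

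Here $\rho_t^{\rm Haar}$ is the same average over all unit vectors of $V$, which is the maximally mixed state on $\operatorname{Sym}^tV$. When $\Delta_t$ is small, the ensemble is called an approximate state $t$-design in trace distance. Since $\operatorname{tr}\rho_t^2=\mathbb E|\operatorname{Perm}U|^{2t}$, Nezami's inequality is the Welch bound for this ensemble. Cauchy–Schwarz gives

$$4\Delta_t^2\le R_t-1.\tag{1}$$

**Theorem 1.3.** There are absolute constants $c,C>0$ such that the following hold.

1. For large $n$ and all $t\ge2$, we have $c\min(1,t/n)\le\Delta_t\le Ct/n$.
2. If $t/n\to\alpha\le c_0$, then $\Delta_t\to\operatorname{erf}(\alpha/8)$.
3. For large $n$, we have $\Delta_{n+1}\ge1-(n+1)2^n/D$.

The group $U(n)$ has only $n^2$ parameters, while $V$ has dimension $4^{n-o(n)}$. The circuits proposed in [8] for imitating Haar random bosonic states add a Kerr nonlinearity to the beam splitters. For the input $\psi$, Theorem 1.3 shows that no interaction is needed as long as the observer has $o(n)$ copies, whatever joint measurement is made.

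There is also an algebraic consequence. The forms of degree $t$ on $V$ that vanish on all products of linear forms are the kernel of the Foulkes–Howe map $\operatorname{Sym}^t\operatorname{Sym}^n\mathbb C^n\to\operatorname{Sym}^n\operatorname{Sym}^t\mathbb C^n$ [9]. This kernel is zero when $n\ge t(t-1)$ [10]. It annihilates the range of $\rho_t$, and $\operatorname{rank}\rho_t\ge D_t/R_t$. By Theorem 1.2, its relative dimension is therefore $O(t^2/n^2)$.

### 1.3 Outline of the argument

The size-moment duality of [1] turns the moment into an integral over $t\times t$ matrices. This integral has $t!$ peaks, one for each way of pairing the $t$ kets in $\rho_t$ with the $t$ bras. A volume estimate for it loses a factor $e^{O(t^2)}$, whereas we need precision $1+o(1)$.

In Section 3 we expand $D|\operatorname{Perm}U|^2$ in irreducible components, in analogy with the Gaussian expansion of Kalai and Kindler [11]. A single peak is described by the components of low degree. Sections 4 and 5 bound their moments up to order proportional to $n$. Section 6 shows that the pairings account for almost all of the moment. Section 7 builds an observable that gives the matching lower bound.

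## 2 Background on representation theory and probability

Throughout, $n$ is large, and $c,C$ are positive absolute constants that may change from line to line. For a matrix, $\|Z\|$ is the operator norm, $\|Z\|_2$ and $\|Z\|_4$ are entrywise norms, and $\sigma_i(Z)$ are the singular values. We write $(x)_k=x(x+1)\cdots(x+k-1)$.

### 2.1 Harmonic polynomials

We give polynomials the inner product of the standard complex Gaussian measure, antilinear in the first argument. Then $V$ is the space of forms of degree $n$ in $z\in\mathbb C^n$, and $\psi=z_1\cdots z_n$. The space $\operatorname{End}V\cong V\otimes\bar V$ consists of the polynomials of bidegree $(n,n)$ in $(z,w)$, with the action $(Ug)(z,w)=g(U^Tz,U^*w)$.

Multiplication by the invariant $q=z\cdot w=\sum z_iw_i$ has adjoint $\Box=\partial_z\cdot\partial_w$. For $g$ of bidegree $(j,j)$,

$$\Box(q^kg)=k(n+2j+k-1)q^{k-1}g+q^k\Box g.\tag{2}$$

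Let $\mathcal H_j$ be the kernel of $\Box$ in bidegree $(j,j)$. These are inequivalent irreducible representations [12, Ch. 12], of dimension at least $n^2-1$ for $j\ge1$. Moreover,

$$V\otimes\bar V=\bigoplus_{j=0}^nq^{n-j}\mathcal H_j,\qquad\|q^kh\|^2=k!\,(n+2j)_k\|h\|^2\quad(h\in\mathcal H_j).\tag{3}$$

For continuous functions on $U(n)$, write $f\preceq g$ if both $f$ and $g-f$ are positive definite. This relation is preserved by sums, products and complex conjugation. It implies $0\le\mathbb Ef\le\mathbb Eg$.

### 2.2 Standard inequalities

We use the following facts. For the first three see [13, 14].

**(F1) Corners.** Let $Z$ be the $s\times s$ corner of a Haar unitary, with $2s\le n$. Its density on $\{\|Z\|<1\}$ is at most $n^{s^2}\det(1-Z^*Z)^{n-2s}$. Also $\mathbb E\|Z\|\le C\sqrt{s/n}$ and $\mathbb E|Z_{ab}|^4\le2/n^2$. For fixed $s$, $\sqrt nZ$ converges with all moments to a standard complex Gaussian matrix.

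**(F2) Concentration.** Let $\varphi$ be a function of $U$, or of $G/\sqrt n$ with $G$ a standard Gaussian matrix, which is $1$-Lipschitz for $\|\cdot\|_2$. Then $\Pr(|\varphi-\mathbb E\varphi|\ge r)\le2e^{-cnr^2}$.

**(F3) The torus.** For independent uniform phases $x_1,\dots,x_m$, we have $\operatorname{Ent}(e^g)\le C\,\mathbb E|\nabla g|^2e^g$ for Lipschitz $g$. By hypercontractivity, $\|p\|_{L^2}\le C\|p\|_{L^1}$ for polynomials $p(x,\bar x)$ of degree at most two.

**(F4) Gaussian Brascamp–Lieb inequality [15].** If a circular complex Gaussian vector $h$ has covariance at most $\varrho I$ and variances $\ell_a>0$, then

$$\mathbb E\prod_ae^{g_a(h_a)}\le\prod_a\big(\mathbb Ee^{\varrho g_a(h_a)/\ell_a}\big)^{\ell_a/\varrho}.$$

## 3 From permanents to corners of unitary matrices

In this section we extend the size-moment duality to arbitrary vectors, and apply it to each irreducible component of the permanent.

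### 3.1 The duality

Take $2s$ vector variables $z_1,\dots,z_s,w_1,\dots,w_s\in\mathbb C^n$, where $2s\le n$. Let $Pg=\mathbb E\,Ug$ be the projection onto invariants. For an $s\times s$ matrix $Z$, define

$$K_Z=\exp\sum_{a,b}\bar Z_{ab}\,z_a\cdot w_b,\qquad\check g(Z)=\langle K_Z,g\rangle=\exp\Big(\sum_{a,b}Z_{ab}\,\partial_{z_a}\cdot\partial_{w_b}\Big)g\,\Big|_0.$$

The next lemma is a form of Zirnbauer's color-flavor transformation [16].

**Lemma 3.1.** If $Z$ is the $s\times s$ Haar corner and $g$ is a polynomial, then $Pg=\mathbb E\,\check g(Z)K_Z$. Consequently $\mathbb E\langle g,Ug\rangle=\|Pg\|^2=\mathbb E|\check g(Z)|^2$.

*Proof.* Let $I(A,B)=\mathbb E\exp(\operatorname{tr}AU+\operatorname{tr}BU^*)$. We have $I(MAN,N^{-1}BM^{-1})=I(A,B)$ for unitary $M,N$, and hence for all invertible $M,N$ by analyticity. Thus $I(A,B)$ depends only on the characteristic polynomial of $AB$.

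Regard $z,w$ as $n\times s$ matrices. It suffices to take the generating function $g=\exp(\operatorname{tr}\xi^Tz+\operatorname{tr}\zeta^Tw)$. The two sides are then $I(\xi z^T,w\zeta^T)$ and $I(\zeta^T\xi\oplus0,z^Tw\oplus0)$, which agree. ∎

Put $\Psi_s=\prod_{a\le s}\psi(z_a)\psi(w_a)$. Then $\langle\Psi_s,U\Psi_s\rangle=|\operatorname{Perm}U|^{2s}$ and $\check\Psi_s=(\operatorname{Perm}Z)^n$. In this case the lemma gives the duality of [1].

### 3.2 The harmonic expansion

Let $e_j$ be the elementary symmetric polynomial in the products $z_iw_i$. Then $\Psi_1=e_n$ and $\Box e_j=(n-j+1)e_{j-1}$. Let $y=\Gamma/\Gamma'$, where $\Gamma,\Gamma'$ are independent Gamma variables of shapes $n-j+1$ and $n+2j-1$. Since

$$\frac{\mathbb Ey^{k+1}}{\mathbb Ey^k}=\frac{n-j+1+k}{n+2j-2-k},$$

equation (2) shows that the harmonic part of $e_j$ is

$$h_j=\sum_{k=0}^j\frac{(-1)^k\,\mathbb Ey^k}{k!}\,q^ke_{j-k}=\mathbb E\,[x^j]\ e^{x\delta q}\prod_i\chi(xz_iw_i).\tag{4}$$

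Here $\chi(u)=(1+u)e^{-u}$, $\delta=1-y$, and $[x^j]$ extracts a Taylor coefficient.

Suppose that $j\le n/10$. Cauchy–Schwarz applied to $\delta=(\Gamma'-\Gamma)/\Gamma'$ gives the first bound below, and expanding the exponential gives the second:

$$\|\delta\|_{L^p}\le C\big(\sqrt{p/n}+j/n\big)\quad(1\le p\le n/4),\qquad\mathbb Ee^{cn\min(1,\delta^2)}\le3e^{j^2/n}.\tag{5}$$

Because $\Box^{n-j}e_n=(n-j)!\,e_j$, the $j$-th component of $\Psi_1$ in (3) is $q^{n-j}h_j/(n+2j)_{n-j}$. Therefore

$$\Phi:=D|\operatorname{Perm}U|^2=\sum_{j=0}^n\Phi_j,\qquad\Phi_j=\kappa_j\langle h_j,Uh_j\rangle,\qquad\kappa_j=\frac{(n)_{2j}}{(2n)_j\,(n-j+1)_j}.$$

We have $\Phi_0=1$, $\Phi_1=0$, and $\mathbb E\Phi_j=0$ for $j\ge1$. Each $\Phi_j$ is positive definite. It is also real, because the antiunitary map $g\mapsto\overline{g(\bar w,\bar z)}$ commutes with $U$ and fixes $h_j$.

### 3.3 A generating function

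For *scalar* variables $z_a,w_a$, let $\mathcal G_Z=\exp\sum Z_{ab}\partial_{z_a}\partial_{w_b}$. For a diagonal matrix $\omega$, Wick's formula gives, as power series in $Z$,

$$\mathcal G_Ze^{w^T\omega z}=\det(1-\omega Z)^{-1}\exp\big(w^T\omega(1-Z\omega)^{-1}z\big).\tag{6}$$

Define $f(Z)=\mathcal G_Z\prod_a\chi(z_aw_a)|_0$. Since $\chi(u)=(1+\partial_\omega)e^{\omega u}|_{\omega=-1}$, equation (6) shows that $f$ is holomorphic on $\{\|Z\|<1\}$.

From now on, let $\omega_a=-1+4e^{i\phi_a}$, where the angles are independent with density $(1+\frac12\cos\phi)/2\pi$. Then $\mathbb Ee^{\omega_au}=\chi(u)$, $\mathbb E\omega_a=0$ and $3\le|\omega_a|\le5$. Hence

$$f(Z)=\mathbb E\det(1-\omega Z)^{-1}\qquad(\|Z\|<1/5).\tag{7}$$

Replacing $\omega$ by $\omega+\delta$ in (7), with $\delta$ diagonal, produces the function

$$f_\delta(Y)=\det(1-\delta Y)^{-1}f(\hat Y),\qquad\hat Y=Y(1-\delta Y)^{-1}.$$

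Now apply Lemma 3.1 to $g=\prod_{a\le s}h_j(z_a,w_a)$. The generating function in (4) factors over the $n$ modes, so

$$\mathbb E\Phi_j^s=\kappa_j^s\,\mathbb E|F(Z)|^2,\qquad F(Z):=\check g(Z)=\mathbb E_\delta\,[x_1^j\cdots x_s^j]\ f_\delta(xZ)^n.\tag{8}$$

Here $x$ and $\delta$ are diagonal matrices, and the $\delta_a$ are independent copies of $1-y$. The polynomial $F$ is homogeneous of degree $j$ in each row and each column. Since $\Box h_j=0$, it **does not depend on the diagonal of $Z$**.

## 4 Dimension-free bounds for the generating function

Define

$$\mathcal E(Z)=\sum_a|Z_{aa}|^2+\sum_{a,b}|Z_{ab}|^4.$$

For the off-diagonal part of a Haar corner this is typically of order $s^2/n^2$, while $\|Z\|_2^2$ is of order $s^2/n$. We gain this factor of $n$ by bounding $\log|f|$ in terms of $\mathcal E$.

### 4.1 Matrices of small norm

**Lemma 4.1.** There is an absolute $\eta_0\in(0,1/10]$ such that every square matrix with $\|Z\|\le\eta_0$ satisfies

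$$|f(Z)|^2\le\mathbb E|\det(1-\omega Z)|^{-2}\le e^{C\mathcal E(Z)}.$$

*Proof.* The first inequality follows from (7). For the second, let $\mathcal P(Z)=A\sum|Z_{aa}|^2+B\sum|Z_{ab}|^4$, with constants $A\le B$ chosen below. We prove by induction on the size that the expectation is at most $e^{\mathcal P(Z)}$. The empty matrix is the base case.

Choose an index $i$. Let $\zeta=Z_{ii}$, let $u$ and $v^T$ be the rest of column $i$ and row $i$, and let $Z'$ be the remaining block. Put

$$\tilde\omega=\frac{\omega_i}{1-\omega_i\zeta},\qquad Z''=Z'+\tilde\omega uv^T.$$

Then $|\tilde\omega|\le10$ and $|\mathbb E\tilde\omega|\le50|\zeta|$. With $\omega'$ the remaining block of $\omega$,

$$\det(1-\omega Z)^{-1}=(1+\tilde\omega\zeta)\det(1-\omega'Z'')^{-1}.$$

We also have $\|Z''\|\le\eta_0$. Indeed, given $\xi$, set $\xi_0=\tilde\omega v^T\xi$. Then $Z(\xi_0,\xi)=(\xi_0/\omega_i,Z''\xi)$ and $|\xi_0/\omega_i|\ge\eta_0|\xi_0|$, so $|Z''\xi|\le\eta_0|\xi|$.

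Define

$$W_{ab}=2A\,\mathbf 1_{a=b}\bar Z_{aa}+4B|Z_{ab}|^2\bar Z_{ab},\qquad\ell_i=\sum_{a,b\ne i}W_{ab}u_av_b,\qquad g_i=\|u\|_4^4+\|v\|_4^4.$$

The matrix $(|Z_{ab}|^2)$ has row and column sums at most $\eta_0^2$, and hence norm at most $\eta_0^2$. Expanding the squares and fourth powers therefore gives

$$\mathcal P(Z'')\le\mathcal P(Z')+\operatorname{Re}(\tilde\omega\ell_i)+C(A+B\eta_0^2)g_i.$$

Also $\mathcal P(Z')\le\mathcal P(Z)-A|\zeta|^2-Bg_i$, and $|1+\tilde\omega\zeta|^2\le\exp(2\operatorname{Re}\tilde\omega\zeta+100|\zeta|^2)$. Apply the induction hypothesis to $Z''$, and then Hoeffding's lemma to $\tilde\omega$. For an absolute $C_0\ge1$ we get

$$\log\mathbb E|\det(1-\omega Z)|^{-2}\le\mathcal P(Z)-A|\zeta|^2-Bg_i+C_0\big(|\zeta|^2+|\ell_i|^2+(A+B\eta_0^2)g_i\big).$$

Take $A=C_0+2$, $B=2C_0A+4$ and $C_0\eta_0^2\le1/2$. The right side is then at most

$$\mathcal P(Z)+C_0|\ell_i|^2-2(|Z_{ii}|^2+g_i).\tag{9}$$

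It remains to choose $i$. The number $\ell_i$ differs from $(ZW^TZ)_{ii}$ by at most $\eta_0^2$ times the sum of the lengths of row $i$ and column $i$ of $W$. Hence

$$\sum_i|\ell_i|^2\le9\eta_0^4\|W\|_2^2\le CB^2\eta_0^4\,\mathcal E(Z),\qquad\text{while}\qquad2\sum_i(|Z_{ii}|^2+g_i)\ge\mathcal E(Z).$$

If $\eta_0$ is small enough, some $i$ makes (9) at most $\mathcal P(Z)$. ∎

### 4.2 Matrices with large singular values

Since $\kappa_j\approx2^{-j}$, decay in $j$ requires a Cauchy estimate for (8) at a radius larger than $1/\sqrt2$. The next result allows this.

**Proposition 4.2.** There is an absolute $C$ such that for every $\varepsilon>0$ there are $\eta,\beta>0$ with the following property. If $\|Z\|\le0.74$, and all rows and columns of $Z$ have length at most $\beta$, then

$$\log|f(Z)|\le C\mathcal E(Z)+\varepsilon\sum_{\sigma_i>\eta}\sigma_i(Z)^2.$$

*Proof.* **A scalar estimate.** Put $m_a=(1+\frac12\cos\phi_a)^{-1}$. Then $\mathbb Em_a=1$, $\mathbb Em_a^2=2/\sqrt3<1.2$, and

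$$\chi(u+v)=e^{-u}\,\mathbb E(1+m_au)e^{\omega_av}.\tag{10}$$

We claim that

$$\mathbb E|(1+m_au)e^{-u}|^2\le(1+2\operatorname{Re}u+1.2|u|^2)e^{-2\operatorname{Re}u}\le e^{2\min(|u|^2,\,4|u|/3)}.\tag{11}$$

The middle expression is at most $e^{1.2|u|^2}$, which settles the case $|u|\le2$. For fixed $r=|u|\ge2$ it decreases in $\operatorname{Re}u$, so it is at most $((r-1)^2+0.2r^2)e^{2r}$. Now use $(r-1)^2\le0.63e^{2r/3}$ and $r^2\le1.22e^{2r/3}$.

**Separating the large singular values.** Fix $0<\theta\le\theta_0:=\min(\eta_0,10^{-4})$. Split the singular value decomposition as $Z=Z_0+AB^*$. Here $\|Z_0\|\le\theta$, and $A^*A=B^*B$ is the diagonal matrix of the singular values exceeding $\theta$. Let $N_\theta$ be their sum.

For a standard complex Gaussian vector $\xi$, put $h=A\xi$, $h'=\overline{B\xi}$ and $u_a=h_ah'_a$. The operator $\mathcal G_{AB^*}$ averages over the shift $(z,w)\mapsto(z+h,w+h')$. Thus (6) and (10) give

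$$f(Z)=\mathbb E_\xi\mathbb E_\omega\,\frac{\prod_a(1+m_au_a)e^{-u_a}}{\det(1-\omega Z_0)}\exp\big(h'^T\omega(1-Z_0\omega)^{-1}Z_0\omega h\big).$$

To justify this identity, multiply $Z$, $Z_0$ and $h$ by $\lambda$. The two sides have the same Taylor series in $\lambda$, and the bounds below dominate the inner expectation uniformly for $|\lambda|\le1$.

The last exponent is at most $50\theta|h|^2$ in modulus. Let $\varphi(x)=\min(2x^2,4x/3)$. Comparing each of $x,y\ge0$ with $2/3$ shows that $\min(xy,\frac43\sqrt{xy})\le\frac12(\varphi(x)+\varphi(y))$. Cauchy–Schwarz in $\omega$, Lemma 4.1 and (11) now yield

$$|f(Z)|\le e^{C\mathcal E(Z_0)}\,\mathbb E\exp\Big(\tfrac12\sum_a\varphi(|h_a|^2)+\tfrac12\sum_a\varphi(|h'_a|^2)+50\theta|h|^2\Big).$$

**The Gaussian average.** Apply Hölder's inequality with exponents $2.02$, $2.02$ and $101$. The third factor is at most $e^{C\theta N_\theta}$. The variances $\ell_a$ of the $h_a$ sum to $N_\theta$, and each is at most $\beta^2/\theta$. By (F4), with $g$ a standard complex Gaussian,

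$$\mathbb Ee^{1.01\sum\varphi(|h_a|^2)}\le\prod_a\Big(\mathbb E\exp\big[0.7474\min(2\ell_a|g|^4,\tfrac43|g|^2)\big]\Big)^{\ell_a/0.74}.$$

Since $0.7474\cdot\frac43<1$, the inner expectation tends to $1$ as $\ell_a\to0$. So if $\beta\le\theta$ is small enough in terms of $\theta$, the product is at most $e^{\theta N_\theta}$. The same holds for $h'$, whose variances we call $\ell'_a$.

Finally, $|(AB^*)_{ab}|^2\le\ell_a\ell'_b$ gives $\mathcal E(AB^*)\le2\theta N_\theta$, and $\mathcal E(Z_0)\le8\mathcal E(Z)+8\mathcal E(AB^*)$. We conclude that

$$\log|f(Z)|\le C\mathcal E(Z)+C\theta N_\theta.$$

**Choosing the threshold.** Let $\theta_k=2^{-k}\theta_0$ for $1\le k\le K$. Take $\eta=\theta_K$, and take $\beta$ small enough for all these thresholds. Summing a geometric series gives $\sum_k\theta_kN_{\theta_k}\le2\sum_{\sigma_i>\eta}\sigma_i^2$. If $K\ge2C/\varepsilon$, one of the thresholds proves the claim. ∎

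## 5 Moments of the low-degree components

We now insert the bounds of Section 4 into (8).

**Theorem 5.1.** There is an absolute $\varepsilon_0\in(0,1/10]$ such that, for $2\le j,s\le\varepsilon_0n$ with $s$ even,

- (a) $\|\Phi_j\|_{L^s}\le(Cjs/n)^{j/2}$ if $js\le n$;
- (b) $\|\Phi_j\|_{L^s}\le C\cdot0.97^j$.

*Proof.* Let $Z$ be the $s\times s$ Haar corner. Let $d$ be its $\|\cdot\|_2$-distance from the set

$$\{Z':\ \|Z'\|\le C_1\sqrt{s/n},\ \ \|Z'\|_4\le C_1\sqrt{s/n}\}.$$

By (F1), we can choose $C_1$ so that $d=0$ with probability at least $1/2$. Then (F2) gives $\mathbb Ee^{c_1nd^2}\le2$ for an absolute $c_1>0$.

We will use two elementary bounds. If $Y$ has zero diagonal, $\|Y\|\le1$ and $\|\delta Y\|\le1/2$, then

$$|\log\det(1-\delta Y)|\le\|\delta Y\|_2^2,\qquad\mathcal E(\hat Y)\le8\|Y\|_4^4+C\|\delta Y\|_2^2.\tag{12}$$

The first holds because $\operatorname{tr}\delta Y=0$. The second holds because $\|\hat Y-Y\|_2\le2\|\delta Y\|_2$ and $\|\hat Y-Y\|\le1$.

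**(a)** Let $\tilde Z$ be $Z$ with its diagonal deleted, so that $F(Z)=F(\tilde Z)$. Both $\|\tilde Z\|$ and $\|\tilde Z\|_4$ are at most $M=2(C_1\sqrt{s/n}+d)$. For given $\delta$, apply Cauchy's estimate in (8) on the polydisc

$$|x_a|\le\frac r{1+|\delta_a|\sqrt{n/j}},\qquad r=\frac{\eta_0}{2M}\Big(\frac{js}n\Big)^{1/4}.$$

There $Y=x\tilde Z$ satisfies $\|Y\|\le\eta_0/2$ and $\|\delta Y\|\le\frac12\sqrt{j/n}$. Thus $\|\hat Y\|\le\eta_0$ and $n\|\delta Y\|_2^2\le js$. Also $n\|Y\|_4^4\le js$. Lemma 4.1 and (12) give $|f_\delta(Y)|^n\le C^{js}$.

Averaging over $\delta$ with (5), we get $|F(Z)|\le(C/r)^{js}$. Since $\|M\|_{L^{2js}}\le C\sqrt{js/n}$ and $\kappa_j\le1$, equation (8) proves (a).

**(b)** Apply Proposition 4.2 with $\varepsilon=c_1/100$, obtaining $\eta$ and $\beta$. Next choose a small constant $\gamma\le\min(\beta/2,\eta/10,1/200)$. Finally choose $\varepsilon_0$ small in terms of $\gamma$, with $C_1\sqrt{\varepsilon_0}\le\gamma/2$ in particular.

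Let $I$ be the set of indices whose row or column in $Z$ is longer than $\gamma$. Then $|I|\le8d^2/\gamma^2$. Multiply the rows and the columns indexed by $I$ by $\gamma$, delete the diagonal, and call the result $\tilde Z$. Its rows and columns have length at most $\gamma$, and

$$\sigma_i(\tilde Z)\le\sigma_i(Z)+\gamma,\qquad F(Z)=\gamma^{-2j|I|}F(\tilde Z).$$

Use the polydisc $|x_a|\le0.72/(1+|\delta_a|/\gamma)$, on which $|x_a\delta_a|\le\min(\gamma,|\delta_a|)$. For $Y=x\tilde Z$ we have

$$\hat Y=x\tilde Z(1-\delta x\tilde Z)^{-1}=x(1-\tilde Z\delta x)^{-1}\tilde Z.$$

So $\|\hat Y\|\le0.74$, the rows and columns of $\hat Y$ have length at most $2\gamma$, and $\sigma_i(\hat Y)\le2(\sigma_i(Z)+\gamma)$.

Let $Z'$ attain the distance $d$. If $\sigma_i(\hat Y)>\eta$, then $\sigma_i(Z-Z')\ge\sigma_i(Z)-\gamma/2\ge\sigma_i(\hat Y)/3$. The sum in Proposition 4.2 is therefore at most $9d^2$. Furthermore,

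$$\|Y\|_4^4\le\sum_{a,b}\min(\gamma,|Z_{ab}|)^4\le\frac{Cs^2}{n^2}+8\gamma^2d^2,\qquad\|\delta Y\|_2^2\le\gamma^2\sum_a\min(1,\delta_a^2).$$

Proposition 4.2, (12) and Cauchy's estimate now give, with $C$ independent of $\gamma$,

$$|F(Z)|\le\frac{\gamma^{-2j|I|}\,e^{Cs+(9\varepsilon+C\gamma^2)nd^2}}{0.72^{js}}\Big(\mathbb E\,(1+|\delta_1|/\gamma)^je^{C\gamma^2n\min(1,\delta_1^2)}\Big)^s.$$

Take $\gamma$, and then $\varepsilon_0$, small enough. By Cauchy–Schwarz and (5), the last expectation is at most $2\cdot1.001^j$. The numerator is at most $e^{Cs+c_1nd^2/2}$, and $\kappa_j\le0.501^j$. Since $0.501\cdot1.001^2/0.72^2<0.97$, equation (8) proves (b). ∎

Use (a) for $j\le cn/s$, with $c$ small, and (b) for larger $j$. For even $s\le\varepsilon_0n$ we obtain

$$\sum_{j_0\le j\le\varepsilon_0n}\|\Phi_j\|_{L^s}\le C(s/n)^{j_0/2}\qquad(j_0=2,3).\tag{13}$$

The leading component is thus $\Phi_2$.

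**Lemma 5.2.** The moments of $2n\Phi_2$ converge to those of a standard real Gaussian.

*Proof.* Fix $s$, take $j=2$, and let $Z$ have zero diagonal. Write $\log f_\delta(xZ)=\sum_{\mathbf k}c_{\mathbf k}x^{\mathbf k}$. The coefficients are polynomials in $\delta$ and $Z$ that do not depend on $n$. From $f_\delta(xZ)=\mathbb E\det(1-(\omega+\delta)xZ)^{-1}$, $\mathbb E\omega_a=0$ and $\mathbb E\omega_a^2=-1$, we read off the following.

- $c_{\mathbf k}=0$ unless $\mathbf k$ involves at least two indices.
- $c_{\mathbf k}$ is divisible by $\delta_a$ if $k_a=1$.
- At $\delta=0$, the coefficient of $x_a^2x_b^2$ is $Z_{ab}^2Z_{ba}^2$.

Expand $[x_1^2\cdots x_s^2]\exp(n\log f_\delta)$. Consider a term with $k$ factors, in which $l$ indices are shared between two factors. Then $2k\le s+l$, and by (5) the average of the term over $\delta$ has coefficients $O(n^{k-l})$. Hence, coefficient by coefficient,

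$$n^{-s/2}F(Z)\to\sum_{\text{perfect matchings of }[s]}\ \prod_{\{a,b\}}Z_{ab}^2Z_{ba}^2.$$

Now use (8), (F1) and $\kappa_2\to1/4$. The limit of $n^s\mathbb E\Phi_2^s$ is $4^{-s}(s-1)!!\,4^{s/2}$ for even $s$, and zero for odd $s$. ∎

## 6 Pairings and the moment upper bound

In this section we reduce the full moment to $t!$ copies of the low-degree contribution.

### 6.1 A permanent inequality

Let $\mathcal M$ be the set of $m\times m$ matrices with exactly one nonzero entry, of modulus $1/\sqrt2$, in each row and column. Write $d_{\mathcal M}(Z)$ for the $\|\cdot\|_2$-distance from $Z$ to $\mathcal M$.

**Lemma 6.1.** Every $m\times m$ matrix with $\|Z\|<1$ satisfies

$$|\operatorname{Perm}Z|^2\det(1-Z^*Z)\le4^{-m}e^{-c\,d_{\mathcal M}(Z)^2}.$$

*Proof.* Let $x$ be a vector of independent uniform phases, and let $y=Zx$. The Glynn formula [17] reads $\operatorname{Perm}Z=\mathbb E\prod_a\bar x_ay_a$. Write $1-Z^*Z=L^*L$ with $L$ lower triangular, and put $\Theta=\sum_a(\sqrt2|y_a|-1)^2$. The inequality $\log v\le\frac12(v^2-1)-\frac12(v-1)^2$, at $v=\sqrt2|y_a|$, gives

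$$|\operatorname{Perm}Z|\le(e/2)^{m/2}\,\mathbb Ee^{-|Lx|^2-\Theta/2}.$$

For $0\le v\le1$ and $w\in\mathbb C$, we have $\mathbb Ee^{-v|x_a+w|^2}\le e^{-v+(v^2-v)|w|^2}\le e^{-v}$. The left side decreases in $v$. So for $p=9/8$ and $0<l\le1$,

$$\mathbb Ee^{-pl|x_a+w|^2}\le e^{-\min(pl,1)}\le(2el)^{-p/2}.$$

Integrating $x_m,\dots,x_1$ in turn gives $\|e^{-|Lx|^2}\|_{L^p}\le(2e)^{-m/2}|\det L|^{-1}$. By Hölder's inequality,

$$2^m|\operatorname{Perm}Z|\,|\det L|\le\|e^{-\Theta/2}\|_{L^9}.\tag{14}$$

We bound the right side by Herbst's argument. Let $H(\lambda)=\log\mathbb Ee^{-\lambda\Theta}$. Since $|\nabla\Theta|^2\le8\Theta$, (F3) gives $\lambda H'-H\le-C\lambda^2H'$. So $(1+C\lambda)H/\lambda$ decreases from its initial value $-\mathbb E\Theta$, and (14) is at most $e^{-c\mathbb E\Theta}$.

Let $v$ be row $a$ of $Z$. Cauchy–Schwarz and (F3) give

$$\mathbb E(\sqrt2|y_a|-1)^2\ge c\big(\mathbb E\big|2|y_a|^2-1\big|\big)^2\ge c\,\mathbb E(2|y_a|^2-1)^2.$$

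The last expectation equals $(2|v|^2-1)^2+4(|v|^4-\|v\|_4^4)$. Since $\|v\|_4^4\le|v|^2\max_b|v_b|^2$, this dominates the squared distance from $v$ to the vectors with a single nonzero entry, of modulus $1/\sqrt2$, up to a constant.

Let $Z_1$ be obtained by rounding each row to such a vector, and $Z_2$ by rounding each column. Applying the argument to $Z$ and to $Z^T$ proves the lemma with $\|Z-Z_1\|_2^2+\|Z-Z_2\|_2^2$ in place of $d_{\mathcal M}(Z)^2$.

The common support of $Z_1$ and $Z_2$ is a partial matching. If it has size $m-l$, then $\|Z_1-Z_2\|_2^2\ge l$. Completing the matching shows that $d_{\mathcal M}(Z_1)^2\le2l$. The triangle inequality finishes the proof. ∎

### 6.2 The cost of unpaired copies

Let $\mu_m$ be the measure with density $D^m|P\Psi_m|^2$ with respect to the Gaussian measure on $(z_a,w_a)_{a\le m}$. Its total mass is $\mathbb E\Phi^m$. It is invariant under separate permutations of the $z_a$ and of the $w_b$.

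Put $\gamma_0=\varepsilon_0/12$, and say that $z_a$ and $w_b$ are *paired* if

$$|z_a\cdot w_b|\ge\tfrac12(\sqrt2-\gamma_0)\,|z_a||w_b|.$$

Let $E_k$ be the event that $z_a$ is paired with $w_a$ for every $a>k$, and that no $z_a,w_b$ with $a,b\le k$ are paired.

**Lemma 6.2.** For $0\le k\le m\le n/8$,

$$\mathbb E\Phi^m\le n^me^{Cm^2},\qquad\mu_m(E_k)\le n^me^{Cm^2-cnk}.$$

*Proof.* We have $\|K_Z\|^2=\det(1-Z^*Z)^{-n}$. Let $\Pr_Z$ be the probability measure with density $|K_Z|^2/\|K_Z\|^2$. For any event $E$, Lemma 3.1, Minkowski's inequality and (F1) give

$$\|\mathbf 1_EP\Psi_m\|\le n^{m^2}\int|\operatorname{Perm}Z|^n\det(1-Z^*Z)^{n/2-2m}\,{\Pr}_Z(E)^{1/2}\,dZ.$$

Use $|\operatorname{Perm}Z|\le1$ and Lemma 6.1 raised to the power $n/2-2m$. Since $D\le4^n$ and $\int e^{-cn\,d_{\mathcal M}^2}dZ\le m!\,(C/n)^{m^2-m/2}$, we find

$$\mu_m(E)\le n^me^{Cm^2}\sup_Ze^{-cn\,d_{\mathcal M}(Z)^2}\,{\Pr}_Z(E).\tag{15}$$

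This proves the first claim.

By homogeneity, under the normalized $\mu_m$ the $2m$ squared lengths are independent Gamma variables of shape $2n$, independent of the directions. At the cost of a factor $C^m$, we may replace $E_k$ by the event $E_k'$ on which, in addition, all squared lengths lie in $[n,2n]$.

Let $nS$ be the Gram matrix of $\bar z_1,\dots,\bar z_m,w_1,\dots,w_m$. Under $\Pr_Z$,

$$S=Q^{-1/2}\,\frac{G^*G}n\,Q^{-1/2},\qquad Q=\begin{pmatrix}1&-Z\\-Z^*&1\end{pmatrix},$$

where $G$ is a standard complex Gaussian $n\times2m$ matrix. Define $Q_0$ in the same way from the nearest point of $\mathcal M$, and put $S_0=Q_0^{-1}$. Then $\|S_0\|<4$, and the diagonal entries of $S_0$ equal $2$. Each row has one other nonzero entry, of modulus $\sqrt2$. This entry assigns a *partner* to each vector.

Let $N$ be the positive part of $S_0-S$. We have $\|N\|\le4$. Since $(S-S_0)S^{-1}(S-S_0)\ge0$,

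$$S_0-S\le S_0(S^{-1}-Q_0)S_0,\qquad S^{-1}-Q_0=Q^{1/2}\big(n(G^*G)^{-1}-1\big)Q^{1/2}+(Q-Q_0).$$

By Weyl's inequalities, the quantity $\sum_i\min(1,\sigma_i(\cdot))^2$ is subadditive up to a constant factor. Applying it to these relations gives

$$\|N\|_2^2\le C\big(d_{\mathcal M}(Z)^2+T^2\big),\qquad T^2=\sum_i\big(\sigma_i(G/\sqrt n)-1\big)^2.\tag{16}$$

The function $T$ is $1$-Lipschitz in $G/\sqrt n$, and $\mathbb ET^2\le\mathbb E\|G^*G/n-1\|_2^2=4m^2/n$. By (F2), $\mathbb Ee^{cnT^2}\le e^{Cm^2}$.

Call the $i$-th vector *regular* if $N_{ii}\le\gamma_0^2/16$. On $E_k'$, the positive semidefinite matrix $S-S_0+N$ has diagonal at most that of $N$. So for regular $i$ and every $j$,

$$|(S-S_0)_{ij}|\le2\sqrt{N_{ii}N_{jj}}\le\gamma_0.$$

A regular vector is therefore paired with its partner and with nothing else.

Suppose that $z_a$ is regular and $a\le k$. Its partner $w_b$ must have $b>k$. Then $w_b$ is paired with both $z_a$ and $z_b$, so it is not regular. Thus at least $k$ vectors are not regular on $E_k'$, and $\|N\|_2^2\ge ck$.

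By (16) and Markov's inequality, for every small constant $c'>0$,

$${\Pr}_Z(E_k')\le\exp\big(Cm^2+c'n\,d_{\mathcal M}(Z)^2-c'nk/C\big).$$

Insert this into (15). ∎

### 6.3 Summing over pairings

Compress the indicator that $z$ and $w$ are paired to the space $V\otimes\bar V$. The resulting operator commutes with $U(n)$, so it acts on $q^{n-j}\mathcal H_j$ by a scalar $p_j\in[0,1]$. In any unit vector of this component, (3) gives

$$\mathbb E\Big(\frac{|z\cdot w|}{|z||w|}\Big)^{2l}=\frac{(n-j+1)_l\,(2n+j)_l}{(2n)_l^2}.$$

For $j>\varepsilon_0n$ and $l=\lfloor\varepsilon_0n/8\rfloor$, this is at most $((2-\varepsilon_0/2)/4)^l$. Since $(\sqrt2-\gamma_0)^2\ge2-\varepsilon_0/4$, Markov's inequality gives $p_j\le e^{-c_2n}$ for these $j$, with $c_2>0$ absolute. Define

$$X=\sum_{j\ge2}p_j\Phi_j\ \preceq\ X^+=\sum_{2\le j\le\varepsilon_0n}\Phi_j+e^{-c_2n}\sum_{j>\varepsilon_0n}\Phi_j.$$

The last sum is $\preceq\Phi$. By Lemma 6.2, its $L^s$ norm is at most $ne^{Cs}$ for even $s\le n/8$. Together with (13), this gives, for a small absolute $c_*$ and all $2\le s\le2c_*n$,

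$$\mathbb EX^+=0,\qquad\|X^+\|_{L^s}\le Cs/n,\qquad\|X^+-\Phi_2\|_{L^s}\le C(s/n)^{3/2}.\tag{17}$$

**Proposition 6.3.** If $c_*$ is small enough, then for all $t\le c_*n$,

$$\mathbb E\Phi^t/t!\le\mathbb E(1+X^+)^t+e^{-c\sqrt n}\le2.$$

*Proof.* By (17),

$$\binom ts\mathbb E|X^+|^s\le(Ct/n)^s\qquad(2\le s\le t),\tag{18}$$

which gives the second inequality. We prove the first by induction on $t$.

The bipartite graph of paired vectors has a maximal matching, and no two vectors outside that matching are paired. There are $\binom tk\,t!/k!$ possible matchings of size $t-k$. By symmetry,

$$\frac{\mathbb E\Phi^t}{t!}\le\sum_{k=0}^t\frac1{k!}\binom tk\mu_t(E_k).\tag{19}$$

The compressed indicator of $E_k$ is a tensor product. It has one pairing operator for each $a>k$, and an operator $0\le B_k\le1$ on the first $k$ copies. All factors commute with $U(n)$. Hence

$$\mu_m(E_k)=\mathbb E\,b_k\,(p_0+X)^{m-k},\qquad b_k=D^k\langle\Psi_k,B_kU\Psi_k\rangle\preceq\Phi^k.$$

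The term $k=0$ of (19) is at most $\mathbb E(1+X^+)^t$. For $k\ge1$, we use $\mu_t(E_k)\le\sum_{s\le t-k}\binom ts\mathbb E\,b_kX^s$. Fix a small constant $\lambda$, and take $c_*\le\lambda^2/64$ small enough.

*Terms with $s\le\lambda\sqrt{nk}$.* Here $k+s\le2\lambda\sqrt{nk}$. Positive definiteness and Lemma 6.2 give

$$\mathbb E\,b_kX^s\le\mu_{k+s}(E_k)\le e^{-cnk}.$$

These terms contribute at most $4^te^{-cn}\le e^{-cn/2}$ to (19).

*Terms with $s>\lambda\sqrt{nk}$.* Here $k<t^2/(\lambda^2n)<t/2$. By induction, $\mathbb E|b_k|^2\le\mathbb E\Phi^{2k}\le2(2k)!$. Cauchy–Schwarz and (17) give

$$\binom ts\mathbb E\,b_kX^s\le\sqrt2\,2^kk!\,(Ct/n)^s\le\sqrt2\,2^kk!\,e^{-s}.$$

Also $2^k\binom tk\le e^{4\sqrt{tk}}\le e^{\lambda\sqrt{nk}/2}$. These terms contribute at most $C\sum_{k\ge1}e^{-\lambda\sqrt{nk}/2}\le e^{-c\sqrt n}$. ∎

Set $c_0=c_*/2$. We have $R_t=(1+O(t^2/D))\,\mathbb E\Phi^t/t!$. By (17) and Lemma 5.2, the moments of $2nX^+$ converge to the Gaussian moments. Expand $(1+X^+)^t$ and use (18) for domination. For $t\ge2$ we obtain

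$$R_t-1\le(1+o(1))\frac{t(t-1)}{8n^2}\quad\text{if }t=o(n),\qquad\limsup R_t\le e^{\alpha^2/8}\quad\text{if }\frac tn\to\alpha\le c_0.\tag{20}$$

## 7 Lower bounds and the trace distance

We now construct an observable that accounts for all of (20). The argument follows the pattern of small subgraph conditioning [18]. Write $\tau$ for the normalized trace on tensor powers of $V$.

### 7.1 A two-copy observable

Let $E_{ij}=z_i\partial_j-\mathbf 1_{i=j}$ on $V$, and put

$$H=2n+\sum_{i,j}E_{ij}\otimes E_{ji}.$$

This operator commutes with $U(n)$ and with the swap. By Howe duality it is the $SU(2)$ Casimir, equal to $l(l+1)$ on the component $(n+l,n-l)$ of $V\otimes V$. Pieri's formula gives

$$\tau(l\ge r)=\frac{\dim\operatorname{Sym}^{n+r}\mathbb C^n\,\dim\operatorname{Sym}^{n-r}\mathbb C^n}{D^2}=\prod_{i=1}^r\Big(1-\frac{(2i-1)(n-1)}{(n+i)(2n-i)}\Big).$$

This is at most $e^{-cr^2/n}$, and it is asymptotic to $e^{-r^2/2n}$ for $r=O(\sqrt n)$. So under $\tau$, $H/2n$ converges with all moments to a standard exponential variable.

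Let $L$ be the orthonormal polynomial of degree two for the law of $H$ under $\tau$, with positive leading coefficient. Comparison with the Laguerre polynomial $x^2/2-2x+1$ shows that this coefficient is $(1+o(1))/8n^2$. It also shows that each moment of $L(H)$ is bounded.

The mean of $H$ is $2n$ both under $\tau$ and in the state $\psi\otimes\psi$. The variances differ slightly.

- We have $E_{ii}\psi=0$, and the other vectors $E_{ij}\psi$ are orthogonal with squared norm $2$. So the variance in $\psi\otimes\psi$ is $4n(n-1)$.
- Invariance and $\sum E_{ij}E_{ji}=2n(n-1)$ give $\tau(E_{ij}E_{kl})=\frac{2n}{n+1}\big(\mathbf 1_{i=l,\,j=k}-\frac1n\mathbf 1_{i=j,\,k=l}\big)$. So the variance under $\tau$ is $4n^2(n-1)/(n+1)$.

The difference is $4n(n-1)/(n+1)$. Since $\tau(L(H))=0$,

$$\nu:=\langle\psi\otimes\psi,L(H)\,\psi\otimes\psi\rangle=\frac{1+o(1)}{2n}.$$

### 7.2 Many copies

On $V^{\otimes t}$, let $O_{ab}$ be $\nu L(H)$ acting on the copies $a$ and $b$. Let $W_k$ be the sum of $\prod O_{ab}$ over all sets of $k$ disjoint pairs, with $W_0=1$. Let $m_k$ be the number of such sets. By invariance, $\operatorname{tr}\rho_tW_k$ can be computed in the product state $\psi^{\otimes t}$, so

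$$\operatorname{tr}\rho_tW_k=m_k\nu^{2k}.\tag{21}$$

**Lemma 7.1.** We have $\tau(W_1)=0$, $\tau(W_1^2)=\binom t2\nu^2$ and $\tau(W_1^4)\le C(t/n)^4$. Suppose further that $t/n\to\alpha>0$, and let $g$ be a centered real Gaussian of variance $v=\alpha^2/8$. Then all mixed $\tau$-moments of the $W_k$ converge to those of the Wick powers ${:}g^k{:}/k!$.

*Proof.* A product of $e$ operators $O_{ab}$ defines a multigraph with $e$ edges. By Hölder's inequality for traces, its $\tau$-value is $O_e(\nu^e)$. The partial traces of $L(H)$ vanish by Schur's lemma, so the value is zero if some vertex has degree one. Only graphs with at most $e$ vertices remain. This proves the first three claims.

If $t/n\to\alpha>0$, graphs with fewer than $e$ vertices contribute $o(1)$. The others are disjoint unions of cycles. Diagonalize $L(H)=\sum\lambda_iT_i\otimes T_i$, with Hermitian $\tau$-orthonormal $T_i$. Then $\sum\lambda_i^2=1$. By invariance and (3), every nonzero $\lambda_i$ has multiplicity at least $n^2-1$.

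A cycle of length $l$ has value $\nu^l\sum\lambda_i^l$, in any order of its factors. This is $\nu^2$ for $l=2$, and $O(\nu^l/n)$ for $l\ge3$. So only disjoint doubled edges survive, and each has limiting weight $\lim\binom t2\nu^2=v$. Two edges from the same factor $W_k$ cannot coincide. This is the Wick rule for the stated Gaussian moments. ∎

For $t\le n$, replacing $\tau$ by $\operatorname{tr}(\rho_t^{\rm Haar}\,\cdot)$ changes each fixed mixed moment by at most $n^{O(1)}/D$. Indeed, the moment is a sum of $n^{O(1)}$ tensor products of operators of norm $n^{O(1)}$, each acting on a bounded number $p$ of copies. On those copies $\rho_p^{\rm Haar}=\sum_{\pi\in S_p}\pi/(D)_p$, and every $\pi\ne\mathrm{id}$ has at most $p-1$ cycles.

### 7.3 Proof of Theorems 1.2 and 1.3

We use $L^p$ norms for the normalized trace on $\operatorname{Sym}^tV$, a subspace that the $W_k$ preserve. Put $\Lambda=D_t\rho_t$. Then $\|\Lambda\|_{L^2}^2=R_t$ and $\|\Lambda-1\|_{L^1}=2\Delta_t$. By (21),

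$$0\le\Big\|\Lambda-\sum_{k\le K}W_k\Big\|_{L^2}^2=R_t-2\sum_{k\le K}m_k\nu^{2k}+\Big\|\sum_{k\le K}W_k\Big\|_{L^2}^2.\tag{22}$$

For $2\le t\le c_0n$, we may pass to a subsequence and assume that $t/n\to\alpha\in[0,c_0]$.

*The case $\alpha=0$.* With $K=1$, the right side of (22) is $R_t-1-\binom t2\nu^2$, up to an error $n^{O(1)}/D$. Together with (20), this gives the asymptotics in Theorem 1.2. It also gives $\|\Lambda-1-W_1\|_{L^2}=o(t/n)$. Hence

$$2\Delta_t\ge\|W_1\|_{L^1}-o(t/n)\ge\frac{\|W_1\|_{L^2}^3}{\|W_1\|_{L^4}^2}-o(t/n)\ge\frac{ct}n.$$

*The case $\alpha>0$.* By Lemma 7.1, the right side of (22) is $R_t-\sum_{k\le K}v^k/k!+o(1)$. Letting $K$ grow and using (20), we get $R_t\to e^v$.

The squared norm in (22) therefore tends to $\sum_{k>K}v^k/k!$. By Lemma 7.1 again, $W_k$ differs by $o(1)$ in $L^2$ from the polynomial ${:}g^k{:}/k!$ evaluated at $W_1$, and $W_1$ converges to $g$ with all moments. Since $\sum_k{:}g^k{:}/k!=e^{g-v/2}$,

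$$\Delta_t\to\tfrac12\,\mathbb E|e^{g-v/2}-1|=\operatorname{erf}\big(\sqrt{v/8}\big)=\operatorname{erf}(\alpha/8).$$

*Larger $t$.* Partial traces do not increase the trace distance, so $\Delta_t$ is nondecreasing in $t$. Thus $\Delta_t\ge c$ for $t\ge c_0n$. With (1), this completes Theorem 1.2 and parts 1 and 2 of Theorem 1.3.

*The case $t=n+1$.* The coordinates of $(U\psi)^{\otimes t}$ are polynomials of degree $t$ in each column of $U$, symmetric in the $n$ columns. So $\operatorname{rank}\rho_t\le\dim\operatorname{Sym}^n\operatorname{Sym}^t\mathbb C^n$. Since $\dim\operatorname{Sym}^{n+1}\mathbb C^n=2Dn/(n+1)$, this rank is at most $(2D)^n/n!$ for large $n$. On the other hand, $D_{n+1}\ge D^{n+1}/(n+1)!$. Measuring the projector onto the range of $\rho_{n+1}$ proves part 3. ∎

## 8 Summary and open questions

The Hunter-Jones relation $R_t\to1$ holds exactly when $t=o(n)$. This is also exactly the range in which $n$ single photons in a random $n$-mode interferometer form a state $t$-design with vanishing trace distance error. For $t\le c_0n$, the leading deviation is explained by a single two-copy observable. Several questions remain.

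- Theorem 1.3 determines the limit of $\Delta_{\lfloor\alpha n\rfloor}$ for $\alpha\le c_0$ and for $\alpha>1$. What happens in between? Does the formula $\operatorname{erf}(\alpha/8)$ persist up to the self-dual point $t=n$?
- The observable $W_1$ acts jointly on pairs of copies. How many copies are needed if each must be measured separately?
- Which other product inputs, bosonic or fermionic, generate designs of linear order? Proposition 4.2 and Lemma 6.1 both use numerical properties of the single-photon state.
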